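# MISSO with Small Monte Carlo Batches: Tight Bounds for Incremental Stochastic Surrogate Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Incremental Majorization-Minimization minimizes an average of $N$ losses by storing one surrogate per loss and refreshing a few at a time. In the MISSO algorithm, a surrogate built at iteration $k$ is estimated from $M_k$ Monte Carlo draws. The existing theory requires $\sum_kM_k^{-1/2}<\infty$ for almost sure convergence, and $O(N\epsilon^{-6})$ draws for $\epsilon$-stationarity. We show that MISSO is governed by the average of the stored errors. Under a curvature condition, which a proximal term always enforces, this average enters only through its square. Then $\sum_kM_k^{-1}<\infty$ suffices. For independent draws with batch size $M$, the squared stationarity after $T$ passes is $O(1/T+1/(NM))$, so $O(N\epsilon^{-2}+\epsilon^{-4})$ draws suffice. We prove a matching lower bound for every mini-batch size and every batch schedule. The upper bound extends to uniformly ergodic Markov samplers, even with one transition per surrogate. Without curvature, the worst-case noise term is of order exactly $(NM)^{-1/2}$.

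## 1 Introduction

Consider the problem

$$\min_{\theta\in\Theta}\Big[f(\theta)\triangleq\frac1N\sum_{i=1}^Nf_i(\theta)\Big],\tag{1}$$

where $\Theta\subset\mathbb R^d$ is convex and the $f_i$ may be nonconvex and nonsmooth. The MISO algorithm [Mairal, 2015] keeps a table of majorizing surrogates, one per loss, and minimizes their average after each partial refresh. For exact surrogates, nonconvex rates are given by [Qian et al., 2019] and, with proximal regularization and general sampling orders, by [Powell and Lyu, 2024].

In latent variable models and variational inference, the surrogates are integrals that must be simulated. [Karimi and Moulines, 2018] introduced the resulting algorithm, MISSO. They proved that its objective values converge almost surely, and that its iterates are asymptotically stationary, when $(M_k)$ is nondecreasing and $\sum_kM_k^{-1/2}<\infty$. The best finite-time result for MISSO that we know is due to [Karimi et al., 2022]. For convex surrogates, one refresh per iteration and a constant batch size $M$, it bounds the expected stationarity after $K$ iterations by $O(\sqrt{N/K}+M^{-1/4})$. This amounts to $O(N\epsilon^{-6})$ draws. Both analyses need every stored surrogate to be accurate.

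Results for other algorithms suggest that less is needed. Stochastic EM with one draw per observation fluctuates at the scale $N^{-1/2}$ [Nielsen, 2000]. A table of noisy gradients averages its noise, as used by [Wang et al., 2023] for strongly convex problems and by [Wang et al., 2024] for smooth unconstrained ones. Our variance computation for independent draws is the same as theirs. Other methods suppress noise through decreasing weights [Bietti and Mairal, 2017, Kuhn et al., 2020, Lyu, 2024]. Slower batch growth is known to suffice for full-batch Monte Carlo EM, under moment conditions and a condition on the stationary values [Fort and Moulines, 2003]. The same holds for a proximal method that reuses samples from a fixed law [Atenas et al., 2026]. These results do not cover MISSO, whose iterate is a constrained minimizer of a possibly nonconvex function and may depend discontinuously on the stored errors.

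In this paper, we bound the stationarity of MISSO by the *pooled* error of its table (Theorem 1). The main device is a Lyapunov function that subtracts the pooled error evaluated at the mean of the points where the stored surrogates were built. This mean moves slowly even when the iterates jump. Theorem 1 contains the theorem of Karimi and Moulines. Theorem 2 estimates the pooled error for independent and Markovian draws, and Theorem 3 gives lower bounds. For one refresh per iteration, the comparison is as follows.

| Result | Squared stationarity | Draws |
|---|---|---|
| [Karimi et al., 2022] | $N/K+M^{-1/2}$ | $N\epsilon^{-6}$ |
| Here, independent draws, no curvature | $N/K+(NM)^{-1/2}$ | $N\epsilon^{-2}+\epsilon^{-6}$ |
| Here, independent or Markovian draws, with curvature | $N/K+(NM)^{-1}$ | $N\epsilon^{-2}+\epsilon^{-4}$ |

## 2 Incremental minimization with simulated surrogates

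Fix $\theta^0\in\Theta$. Write $[\![N]\!]=\{1,\dots,N\}$, and let $\operatorname{Lip}(u)$ be the Lipschitz constant of $u$ on $\Theta$.

**M1.** *The $f_i$ are continuous on $\Theta$, and $\Delta\triangleq f(\theta^0)-\inf_\Theta f<\infty$.*

**Definition 1** ($L$-gap). A function $h$, differentiable near $\Theta$, is an $L$-gap at $\theta$ if $h(\theta)=0$ and $\|\nabla h\|^2\le2Lh$ on $\Theta$.

A nonnegative function on $\mathbb R^d$ that vanishes at $\theta$ and has an $L$-Lipschitz gradient is an $L$-gap. This is the property of the difference between surrogate and loss used in [Mairal, 2015] and in [Karimi and Moulines, 2018, Eq. (49)].

**Definition 2** (Stationarity measure). The slope of $f$ at $\theta\in\Theta$ is

$$G(\theta)\triangleq\limsup_{\Theta\ni\vartheta\to\theta}\frac{(f(\theta)-f(\vartheta))_+}{\|\vartheta-\theta\|}.$$

If $f$ is differentiable, then $G=\|\nabla f\|$ in the interior of $\Theta$, and $\langle\nabla f(\theta),\vartheta-\theta\rangle\ge-G(\theta)\|\vartheta-\theta\|$ on $\Theta^2$. Thus $G(\theta^k)\to0$ implies the Asymptotic Stationary Point Condition of those two papers.

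The exact surrogate of $f_i$ at $\theta$ is an integral $f_{i,\theta}(\vartheta)=\int r_{i,\theta}(z,\vartheta)\,\pi_{i,\theta}(\mathrm dz)$. Fix a mini-batch size $p$ and positive integers $M_k$, and set $q=p/N$.

**Algorithm 1** (MISSO). For $k\ge1$:

1. Take $I_1=[\![N]\!]$. For $k\ge2$, draw $I_k$ uniformly among the subsets of size $p$.
2. For $i\in I_k$, simulate $z_i^{k,1},\dots,z_i^{k,M_k}$ with target $\pi_{i,\theta^{k-1}}$, and form $\hat f_{i,k}=M_k^{-1}\sum_mr_{i,\theta^{k-1}}(z_i^{k,m},\cdot)$.
3. With $\tau_{i,k}=\max\{j\le k:i\in I_j\}$, choose $\theta^k\in\arg\min_\Theta N^{-1}\sum_i\hat f_{i,\tau_{i,k}}$.

We have merged the initialization with the first iteration, since both build surrogates at $\theta^0$. Minimizers are assumed to exist and to be chosen measurably. The sets $I_k$ are independent of each other and of the random numbers driving the samplers. Let $\mathcal F_k$ be the history through iteration $k$. We call $\theta_i^k\triangleq\theta^{\tau_{i,k}-1}$ the *anchor* of entry $i$.

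**M2.** *For $i\in I_k$, up to an additive constant, $\hat f_{i,k}=f_i+h_{i,k}+e_{i,k}$ with $\mathcal F_k$-measurable terms. Here $h_{i,k}$ is an $L$-gap at $\theta^{k-1}$, $e_{i,k}(\theta^0)=0$, and $\operatorname{Lip}(e_{i,k})$ is integrable.*

The standard choice is $h_{i,k}=f_{i,\theta^{k-1}}-f_i$, so that $e_{i,k}$ is the Monte Carlo error. Section 3.2 uses another choice. Define the table averages

$$\bar h^k=\frac1N\sum_ih_{i,\tau_{i,k}},\qquad\bar e^k=\frac1N\sum_ie_{i,\tau_{i,k}}.$$

**M3** (Curvature). *For some $\rho\in(0,L]$, one of the following holds.*

*(a) $h_{i,k}(\vartheta)\ge\frac\rho2\|\vartheta-\theta^{k-1}\|^2$ on $\Theta$, for all $k$ and $i\in I_k$.*

*(b) $\Theta$ is closed and every $f+\bar h^k$ is $\mu$-strongly convex, with $\mu=\sqrt{\rho L}$.*

Condition (a) involves no convexity and can always be arranged. Adding $\frac\rho2\|\vartheta-\theta\|^2$ to $r_{i,\theta}(z,\vartheta)$ gives another surrogate with the same error. By the Cauchy–Schwarz inequality, its gap is an $(L+\rho)$-gap.

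### 2.1 Convergence in terms of the pooled error

For nonnegative random variables $(x_k)$, set

$$\Sigma_K(x)\triangleq q\sum_{k=1}^{K-1}\mathbb Ex_k+\mathbb Ex_K,\qquad T\triangleq1+q(K-1).$$

The total weight $T$ is the number of passes over the data. With $G_k=G(\theta^k)$, our criterion is $\mathcal G_K\triangleq\Sigma_K(G^2)/T$. It is the expected squared slope of an iterate drawn with these weights.

For $k\ge2$, let $b_k=\mathbb E[p^{-1}\sum_{i\in I_k}e_{i,k}\mid\mathcal F_{k-1}]$ be the average bias of the new surrogates. Set $\delta_k=\operatorname{Lip}(\bar e^k)$, $\beta_k=\operatorname{Lip}(b_k)$, and

$$\mathcal E_K\triangleq\Sigma_K(\delta^2)+q\sum_{k=2}^K\mathbb E\beta_k^2,\qquad\mathcal O_K\triangleq\Sigma_K\big(\sup\nolimits_\Theta|\bar e|\big)+q\sum_{k=2}^K\mathbb E\sup\nolimits_\Theta|b_k|.$$

We use the following variant of the lemma of [Robbins and Siegmund, 1971].

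**Lemma 1.** *Let $W_k$ and $X_k,U_k,V_k\ge0$ be adapted and integrable. Suppose that $W_1\le f(\theta^0)$ and*

$$W_k\ge\inf f+X_k-U_k,\qquad\mathbb E[W_{k+1}\mid\mathcal F_k]\le W_k-qX_k+q(U_k+V_k).$$

*Then, using only the indices up to $K$,*

$$\Sigma_K(X)\le\Delta+\Sigma_K(U)+q\sum_{k<K}\mathbb EV_k.$$

*If the right side is bounded in $K$, then almost surely $W_k$ converges and $X_k,U_k\to0$.*

*Proof.* See Appendix A.1. ∎

**Theorem 1.** *Assume M1 and M2.*

*(i) Under M3,*

$$\Sigma_K(G^2)\le8L\Delta+42\,\frac L\rho\,\mathcal E_K.\tag{2}$$

*If $\sup_K\mathcal E_K<\infty$, then almost surely $f(\theta^k)$ converges and $\sum_kG_k^2<\infty$.*

*(ii) Without M3,*

$$\Sigma_K(G^2)\le4L\Delta+4L\,\mathcal O_K+2\,\Sigma_K(\delta^2).\tag{3}$$

*If $\sup_K\mathcal O_K<\infty$ and $\delta_k\to0$ almost surely, then almost surely $f(\theta^k)$ converges and $G_k\to0$.*

*Proof.* See Appendix A.2. ∎

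**Remark 1.** Karimi and Moulines bound the conditional means of $\sup|e_{i,k}|$ and $\operatorname{Lip}(e_{i,k})$ by $CM_k^{-1/2}$, and assume that this sequence is summable. Identity (14) below then gives $\sup_K\mathcal O_K<\infty$ and $\sum_k\mathbb E\delta_k<\infty$. So part (ii) contains their theorem, without differentiability of $f$ or monotonicity of $(M_k)$.

### 2.2 Size of the pooled error

For errors to cancel across the table, we measure them in a norm in which variances add up to a constant.

**M4.** *There is a separable Banach space $\mathcal B$ of functions vanishing at $\theta^0$, with $\operatorname{Lip}(u)\le\|u\|_{\mathcal B}$, whose martingale differences satisfy*

$$\mathbb E\Big\|\sum_jY_j\Big\|_{\mathcal B}^2\le\chi\sum_j\mathbb E\|Y_j\|_{\mathcal B}^2.$$

*Moreover, $e_{i,k}=M_k^{-1}\sum_mg_{i,\theta^{k-1}}(z_i^{k,m})$, where $g_{i,\theta}(z)\in\mathcal B$ is jointly measurable, $\int g_{i,\theta}\,\mathrm d\pi_{i,\theta}=0$, and $\int\|g_{i,\theta}\|_{\mathcal B}^2\,\mathrm d\pi_{i,\theta}\le\sigma^2$.*

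Hilbert spaces have $\chi=1$, which covers both applications in Section 3. For general smooth errors on a bounded $\Theta$ with nonempty interior, one can use a multiple of the $W^{2,2d}$ norm. Morrey's inequality gives the Lipschitz bound, and $\chi=2d-1$ by the martingale inequality in $L^{2d}$ [Pinelis, 1994].

For Markovian draws, we keep one chain per component.

**M5.** *When $i\in I_k$, chain $i$ resumes from its last state and makes $M_k$ transitions with a kernel $P_{i,\theta^{k-1}}$, using fresh independent randomness. Initial states are arbitrary. For some $\lambda\in(0,1)$ and $\Lambda\ge0$, and for all $i,z,\theta,\theta'$,*

$$\|P^n_{i,\theta}g_{i,\theta}(z)\|_{\mathcal B}\le\sigma\lambda^n\quad(n\ge0),$$

$$\|P^n_{i,\theta}g_{i,\theta}(z)-P^n_{i,\theta'}g_{i,\theta'}(z)\|_{\mathcal B}\le\Lambda\lambda^{n-1}\|\theta-\theta'\|\quad(n\ge1).$$

Such conditions are standard in stochastic approximation [Benveniste et al., 1990]. They hold if $g$ is bounded and Lipschitz in $\theta$, and the kernels are uniformly ergodic and Lipschitz in $\theta$ in total variation, all with uniform constants.

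Set

$$S_K\triangleq\frac1{M_1}+q\sum_{k=2}^K\frac1{M_k},\qquad\underline M\triangleq\min_kM_k,\qquad\nu\triangleq\frac1{1-\lambda}.$$

For a constant batch size, $S_K=T/M$.

**Theorem 2.** *Assume M1 and M2.*

*(i) (Any sampler.) If $\mathbb E[\operatorname{Lip}(e_{i,k})^2\mid\mathcal F_{k-1},I_k]\le\sigma^2/M_k$ for $i\in I_k$, then $\mathcal E_K\le2\sigma^2S_K$.*

*(ii) (Independent draws.) Under M4, if the draws are exact and conditionally independent, then $b_k=0$ and $\mathcal E_K\le\chi\sigma^2S_K/N$.*

*(iii) (Markovian draws.) Under M3–M5, if $\rho\underline M\ge22\Lambda\nu^2$, then*

$$\mathcal E_K\le\frac{32\chi\nu^2\sigma^2S_K}N+\frac{8\nu^4\sigma^2}{\underline M^2}+\rho\Delta.$$

*Proof.* See Appendix A.3. ∎

Substituting into Theorem 1 gives the main guarantees.

**Corollary 1.** *Assume M1–M3. In each case of Theorem 2, if $\sum_kM_k^{-1}<\infty$, then almost surely $f(\theta^k)$ converges and $\sum_kG_k^2<\infty$. In case (ii),*

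$$\mathcal G_K\le\frac{8L\Delta}T+42\,\frac L\rho\,\frac{\chi\sigma^2S_K}{NT}.\tag{4}$$

*In case (iii), with $M_k\equiv M$,*

$$\mathcal G_K\le\frac{50L\Delta}T+336\,\frac L\rho\Big(\frac{4\chi\nu^2\sigma^2}{NM}+\frac{\nu^4\sigma^2}{M^2T}\Big).\tag{5}$$

Let $\epsilon^2\le L\Delta$. In (4), take $M_k=\lceil84L\chi\sigma^2/(\rho N\epsilon^2)\rceil$ and the first $K$ with $T\ge16L\Delta/\epsilon^2$. Then $\mathcal G_K\le\epsilon^2$, and the number of draws is

$$O\Big(\frac{L\Delta}{\epsilon^2}\Big(N+\frac L\rho\,\frac{\chi\sigma^2}{\epsilon^2}\Big)\Big).\tag{6}$$

Bound (5) gives the same dependence on $N$ and $\epsilon$. A proximal term with $\rho\ge22\Lambda\nu^2$ makes it valid for $M=1$. Hence one draw, or one Markov transition, per surrogate reaches stationarity $O(N^{-1/2})$.

Now drop M3, and suppose that $\Theta$ has diameter at most $R$, so that $\sup|\bar e^k|\le R\delta_k$. For $M_k\equiv M$, Theorem 2(ii), (3) and the Cauchy–Schwarz inequality give

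$$\mathcal G_K\le\frac{4L\Delta}T+4LRs+2s^2,\qquad s^2\triangleq\frac{\chi\sigma^2}{NM}.\tag{7}$$

### 2.3 Lower bounds

**Theorem 3.** *In (i) and (ii), $N$, $p$ and $L,\sigma>0$ are arbitrary. The instances satisfy M1, M2 and M4 with $\chi=1$, have smooth convex losses, and use independent Gaussian draws.*

*(i) For every $K$, $(M_k)$, $\Delta>0$ and $0<\rho\le L/9$, some instance on $\mathbb R^3$ satisfies M3(a) and*

$$\mathcal G_K\ge\frac{L\Delta}{6T}+\frac1{36}\,\frac L\rho\,\frac{\sigma^2S_K}{NT}.$$

*(ii) Let $M_k\equiv M$ and $s\le LR/2000$. Some instance with convex quadratic surrogates, on a planar set of diameter at most $R$, has $\mathbb EG_k^2\ge10^{-6}LRs$ for every $k\ge1$.*

*(iii) Let $N=1$. If $\sum_kM_k^{-1/2}=\infty$, then $f(\theta^k)$ fails to converge in some instance of M1–M2 with compact $\Theta$, Lipschitz $\nabla f$, convex quadratic surrogates, and deterministic errors with $\operatorname{Lip}(e_{1,k})=O(M_k^{-1/2})$. If $\sum_kM_k^{-1}=\infty$, the instance can also satisfy M3.*

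*Proof.* See Appendix B. ∎

Part (i) matches (4) up to absolute constants when $\chi=1$. It also shows that no batch schedule improves (6). Indeed, the number of draws $n=\sum_{k\le K}|I_k|M_k$ satisfies $n\ge NT$ and, by Cauchy–Schwarz, $S_K/(NT)\ge T/n$. A guarantee $\mathcal G_K\le\epsilon^2$ therefore forces

$$n\ge\frac{L\Delta}{6\epsilon^2}\max\Big\{N,\frac{L\sigma^2}{36\rho\epsilon^2}\Big\}.$$

Part (ii) matches the noise term of (7). Part (iii) shows that both summability conditions are sharp when only the size of the errors is controlled. Its errors are biased, so it makes no claim about independent draws.

## 3 Applications

### 3.1 Mini-batch Monte Carlo EM

Consider a curved exponential family. Up to terms free of $\vartheta$,

$$r_{i,\theta}(z,\vartheta)=\psi_i(\vartheta)-\langle\tilde S_i(z),\phi(\vartheta)\rangle,$$

and $\pi_{i,\theta}$ is the posterior of the $i$-th latent variable. The gap is $\mathrm{KL}(\pi_{i,\theta}\|\pi_{i,\vartheta})$. Assume that it is an $L$-gap and that $\phi$ is Lipschitz.

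The errors lie in the space of functions $\langle\xi,\phi-\phi(\theta^0)\rangle$. Norm this space by $\operatorname{Lip}(\phi)\|\xi\|$, minimized over the representatives $\xi$. Then M4 holds with $\chi=1$ and

$$\sigma^2=\operatorname{Lip}(\phi)^2\sup_{i,\theta}\operatorname{tr}\operatorname{Cov}_{\pi_{i,\theta}}(\tilde S_i),$$

provided this is finite. If $\Theta$ is closed and the exact M-step objectives are uniformly strongly convex, M3(b) holds. Corollary 1 then applies with no change to the M-step.

### 3.2 Variational inference and smooth sampled surrogates

Suppose that $r_{i,\theta}(z,\cdot)-f_i$ has an $\ell$-Lipschitz gradient for every $z$. Suppose also that its gradient $\xi_{i,\theta}(z)$ at $\theta$ has mean zero and second moment at most $\sigma^2$. Add $\ell\|\vartheta-\theta\|^2$ to the surrogate.

Take $g_{i,\theta}(z)=\langle\xi_{i,\theta}(z),\cdot-\theta^0\rangle$, and put the Taylor remainder and the added quadratic into the gap $h$. Then

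$$h(\vartheta)\ge\tfrac\ell2\|\vartheta-\theta\|^2,\qquad\|\nabla h(\vartheta)\|\le3\ell\|\vartheta-\theta\|.$$

So M2, M3(a) and M4 hold with $L=9\ell$, $\rho=\ell$ and $\chi=1$. With independent draws, (6) becomes

$$O\big(N\ell\Delta\epsilon^{-2}+\ell\Delta\sigma^2\epsilon^{-4}\big).$$

This bound is dimension-free and allows unbounded $\Theta$. It needs only a pointwise variance bound, in place of a uniform law of large numbers.

Reparametrized variational inference with $\ell$-smooth losses is the case where $r_{i,\theta}(z,\cdot)$ is the sampled linearization of $f_i$. In that case, the second term matches the lower bound $\Omega(\ell\Delta\sigma^2\epsilon^{-4})$ of [Arjevani et al., 2023] for methods using unbiased gradients of bounded variance.

## 4 Conclusion

The effective Monte Carlo sample size of MISSO is $NM$, the number of draws in its whole table. With curvature, this gives a tight finite-time bound, and almost sure convergence holds under $\sum_kM_k^{-1}<\infty$.

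The lower bounds concern MISSO and do not exclude faster algorithms of another kind. We have not determined whether the factor $L/\rho=(L/\mu)^2$ is optimal under M3(b), or whether (5) extends beyond uniformly ergodic chains.

## A Proofs

### A.1 Proof of Lemma 1

Take expectations in the recursion, sum over $k<K$, and use the bounds on $W_1$ and $W_K$. This gives the inequality.

If its right side is bounded, then $\sum_k\mathbb E(X_k+U_k+V_k)<\infty$, so $X_k,U_k\to0$ almost surely. The process $W_k-q\sum_{j<k}(U_j+V_j)$ is a supermartingale. It is bounded below by the integrable variable $\inf f-\sum_j(U_j+V_j)$. It therefore converges almost surely, and so does $W_k$. ∎

### A.2 Proof of Theorem 1

Set

$$H_k=\bar h^k(\theta^k),\qquad D_k^2=\frac1N\sum_i\|\theta^k-\theta_i^k\|^2.$$

The inequality $\|\nabla h\|^2\le2Lh$ passes to averages by Jensen's inequality. It also makes $\sqrt h$ Lipschitz on $\Theta$ with constant $\sqrt{L/2}$: differentiate $\sqrt{h+\eta}$ and let $\eta\downarrow0$.

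Since $\theta^k$ minimizes $f+\bar h^k+\bar e^k$, we have $G_k\le\|\nabla\bar h^k(\theta^k)\|+\delta_k$. Hence

$$G_k^2\le4LH_k+2\delta_k^2.\tag{8}$$

At iteration $k+1$, each entry is refreshed with probability $q$, and the new gaps vanish at $\theta^k$. Therefore $\bar h^{k+1}(\theta^k)\le H_k$ and

$$\mathbb E[\bar h^{k+1}(\theta^k)\mid\mathcal F_k]=(1-q)H_k,\qquad\mathbb E[\bar e^{k+1}\mid\mathcal F_k]=(1-q)\bar e^k+qb_{k+1}.\tag{9}$$

For part (i), we may assume $\mathcal E_K<\infty$. We will prove

$$\Sigma_K(H)\le2\Delta+\frac{10\,\mathcal E_K}\rho,\qquad\Sigma_K(D^2)\le56\Big(\frac\Delta\rho+\frac{\mathcal E_K}{\rho^2}\Big).\tag{10}$$

The first bound and (8) give (2). When $\sup_K\mathcal E_K<\infty$, they also give $\sum_k\mathbb EG_k^2<\infty$. The second bound is used again in A.3.

#### A.2.1 Proof of (i) under M3(a)

Let $c^k=N^{-1}\sum_i\theta_i^k\in\Theta$ be the mean anchor. Both $\|\theta^k-c^k\|$ and $\|\theta^k-c^{k+1}\|$ are at most $D_k$. Since $c^{k+1}-c^k=N^{-1}\sum_{i\in I_{k+1}}(\theta^k-\theta_i^k)$, Jensen's inequality gives

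$$\mathbb E[\|c^{k+1}-c^k\|^2\mid\mathcal F_k]\le q^2D_k^2.\tag{11}$$

Define

$$Z_k=\bar e^k(\theta^k)-\bar e^k(c^k),\qquad W_k=f(\theta^k)+H_k+Z_k.$$

By M3(a), $D_k^2\le2H_k/\rho$. Thus $|Z_k|\le\delta_kD_k\le H_k/2+\delta_k^2/\rho$. As $c^1=\theta^0$, the optimality of $\theta^1$ gives $W_1\le f(\theta^0)$. The optimality of $\theta^{k+1}$ gives

$$W_{k+1}\le f(\theta^k)+\bar h^{k+1}(\theta^k)+\bar e^{k+1}(\theta^k)-\bar e^{k+1}(c^{k+1}).\tag{12}$$

In particular,

$$W_k\ge f(\theta^k)+H_k/2-\delta_k^2/\rho,\qquad W_{k+1}\le f(\theta^k)+H_k+\delta_{k+1}D_k.$$

By induction, $W_k$, $f(\theta^k)$, $H_k$ and $D_k^2$ are integrable for $k\le K$.

The two error terms in (12) sum to at most

$$\bar e^{k+1}(\theta^k)-\bar e^{k+1}(c^k)+\delta_{k+1}\|c^{k+1}-c^k\|.$$

The points $\theta^k$ and $c^k$ are $\mathcal F_k$-measurable. So (9), (11) and the conditional Cauchy–Schwarz inequality yield

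$$\mathbb E[W_{k+1}\mid\mathcal F_k]\le W_k-qH_k-qZ_k+qV_k,\qquad V_k=\big(\beta_{k+1}+\mathbb E[\delta_{k+1}^2\mid\mathcal F_k]^{1/2}\big)D_k.$$

Apply Lemma 1 with $X_k=H_k$ and $U_k=\delta_kD_k$. Using Cauchy–Schwarz and $q\sum_{k=2}^K\mathbb E\delta_k^2\le\Sigma_K(\delta^2)$,

$$\begin{aligned}\Sigma_K(H)&\le\Delta+\Big(2\,\Sigma_K(\delta^2)^{1/2}+\big(q\textstyle\sum_{k=2}^K\mathbb E\beta_k^2\big)^{1/2}\Big)\Sigma_K(D^2)^{1/2}\\&\le\Delta+\sqrt{10\,\mathcal E_K\Sigma_K(H)/\rho}\\&\le\Delta+\tfrac12\Sigma_K(H)+5\,\mathcal E_K/\rho.\end{aligned}$$

Together with $D_k^2\le2H_k/\rho$, this proves (10).

If $\sup_K\mathcal E_K<\infty$, the right side in Lemma 1 is bounded. Then $W_k$ converges and $|W_k-f(\theta^k)|\le H_k+U_k\to0$ almost surely.

#### A.2.2 Proof of (i) under M3(b)

Let $a$ be $\mu$-strongly convex on $\Theta$ with minimizer $c$. For $x\in\Theta$ and $t\in(0,1)$,

$$a(x)-a(x+t(c-x))\ge t(a(x)-a(c))+\tfrac\mu2t(1-t)\|x-c\|^2\ge\mu t(1-\tfrac t2)\|x-c\|^2.$$

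So the slope of $a$ at $x$ is at least $\mu\|x-c\|$.

Now let $c^k$ be the minimizer of $a^k=f+\bar h^k$, and set

$$W_k=a^k(c^k),\qquad\tilde H_k=\bar h^k(c^k),\qquad d_k=\|\theta^k-c^k\|.$$

The slope of $a^k$ at $\theta^k$ is at most $\delta_k$. Hence $d_k\le\delta_k/\mu$, which gives $Ld_k^2\le\delta_k^2/\rho$ and $d_k\le\delta_k/\rho$.

We have $W_1\le f(\theta^0)$ and $W_k\ge\inf f+\tilde H_k$. Each new gap is at most $Ld_k^2/2$ at $c^k$. Thus $W_{k+1}\le a^{k+1}(c^k)\le W_k+Ld_k^2/2$, which gives integrability. Averaging over $I_{k+1}$,

$$\mathbb E[W_{k+1}\mid\mathcal F_k]\le W_k-q\tilde H_k+q\delta_k^2/(2\rho).$$

Lemma 1 yields

$$\Sigma_K(\tilde H)\le\Delta+\mathcal E_K/(2\rho).\tag{13}$$

The Lipschitz bound on $\sqrt{\bar h^k}$ gives $H_k\le2\tilde H_k+Ld_k^2$, and the first bound in (10) follows.

By the optimality of $c^k$ and $\theta^k$, we have $0\le f(\theta^k)+H_k-W_k\le\delta_kd_k$. If $\sup_K\mathcal E_K<\infty$, then almost surely $W_k$ converges and $H_k,\delta_k\to0$. So $f(\theta^k)$ converges.

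It remains to bound $D_k$. Since $c^k$ minimizes $a^k$, the slope of $a^{k+1}$ at $c^k$ is at most $\|\nabla(\bar h^{k+1}-\bar h^k)(c^k)\|$. Therefore

$$\mu\|c^{k+1}-c^k\|\le\frac1N\sum_{i\in I_{k+1}}\Big(Ld_k+\sqrt{2Lh_{i,\tau_{i,k}}(c^k)}\Big),$$

and so

$$\mathbb E[\|c^{k+1}-c^k\|^2\mid\mathcal F_k]\le q^2\big(2\delta_k^2/\rho^2+4\tilde H_k/\rho\big).$$

Let $\tilde D_k^2=N^{-1}\sum_i\|c^k-\theta_i^k\|^2$. The inequality $(u+v)^2\le(1+q/2)u^2+3v^2/q$ gives

$$\begin{aligned}\mathbb E[\tilde D_{k+1}^2\mid\mathcal F_k]&\le(1+\tfrac q2)\big((1-q)\tilde D_k^2+qd_k^2\big)+3q\big(2\delta_k^2/\rho^2+4\tilde H_k/\rho\big)\\&\le(1-\tfrac q2)\tilde D_k^2+q\big(\tfrac{15}2\delta_k^2/\rho^2+12\tilde H_k/\rho\big).\end{aligned}$$

Strong convexity gives $\tilde D_1^2\le2\Delta/\mu\le2\Delta/\rho$. Summing and using (13),

$$\Sigma_K(\tilde D^2)\le28\Delta/\rho+27\,\mathcal E_K/\rho^2.$$

Since $D_k^2\le2\tilde D_k^2+2d_k^2$, the second bound in (10) follows.

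#### A.2.3 Proof of (ii)

Assume $\mathcal O_K<\infty$. Take

$$W_k=f(\theta^k)+H_k+\bar e^k(\theta^k),\quad X_k=H_k,\quad U_k=\sup|\bar e^k|,\quad V_k=\sup|b_{k+1}|.$$

By optimality, $W_1\le f(\theta^0)$ and

$$W_{k+1}\le(f+\bar h^{k+1}+\bar e^{k+1})(\theta^k)\le W_k+U_k+U_{k+1}.$$

With $W_k\ge\inf f+H_k-U_k$, this gives integrability. Applying (9) to the middle expression gives the recursion of Lemma 1. Hence $\Sigma_K(H)\le\Delta+\mathcal O_K$, and (8) gives (3).

If $\sup_K\mathcal O_K<\infty$, then almost surely $W_k$ converges and $H_k,U_k\to0$. So $f(\theta^k)$ converges, and $G_k\to0$ by (8) when $\delta_k\to0$. ∎

### A.3 Proof of Theorem 2

Summing a recursion shows that

$$\mathbb Ex_{k+1}=(1-q)\mathbb Ex_k+qv_k\ \text{ for }k<K\quad\Longrightarrow\quad\Sigma_K(x)=\mathbb Ex_1+q\sum_{k<K}v_k.\tag{14}$$

This applies to any table average, with $v_k$ the expected average of the new entries. In particular, $m_k\triangleq N^{-1}\sum_i1/M_{\tau_{i,k}}$ satisfies $\Sigma_K(m)=S_K$. Let $\mathcal I$ denote the whole sequence of index sets.

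#### A.3.1 Proof of (i) and (ii)

For (i), Jensen's inequality gives $\delta_k^2\le N^{-1}\sum_i\operatorname{Lip}(e_{i,\tau_{i,k}})^2$ and $\mathbb E\beta_k^2\le\sigma^2/M_k$. Apply (14).

For (ii), the draws are unbiased, so $b_k=0$. Given $\mathcal I$, the variables $g_{i,\theta^{j-1}}(z_i^{j,m})$, in order of simulation, are martingale differences. Their coefficients in $\bar e^k$ are deterministic: $1/(NM_j)$ if $j=\tau_{i,k}$, and zero otherwise. By M4, $\mathbb E[\delta_k^2\mid\mathcal I]\le\chi\sigma^2m_k/N$. The claim follows from $\Sigma_K(m)=S_K$.

#### A.3.2 Proof of (iii)

We use a finite-horizon form of the martingale decomposition of Markov noise in [Benveniste et al., 1990].

*One chain.* Run the algorithm with any deterministic sets $I_1=[\![N]\!],I_2,\dots,I_k$, not necessarily of size $p$. Fix a component and drop its index. Let $z_0,z_1,\dots$ be its successive states, and let $\vartheta_j$ be the parameter used in transition $j$. Write $g^n_\theta=P_\theta^ng_\theta$. Telescoping gives

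$$\begin{aligned}g_{\vartheta_l}(z_l)={}&\sum_{j=1}^l\big[g^{l-j}_{\vartheta_j}(z_j)-g^{l-j+1}_{\vartheta_j}(z_{j-1})\big]\\&+\sum_{j=2}^l\big[g^{l-j+1}_{\vartheta_j}(z_{j-1})-g^{l-j+1}_{\vartheta_{j-1}}(z_{j-1})\big]+g^l_{\vartheta_1}(z_0).\end{aligned}\tag{15}$$

The stored error is the average of (15) over the set $J$ of transitions in the latest batch. Put $M=|J|$ and $w_j=M^{-1}\sum_{l\in J,\,l\ge j}\lambda^{l-j}$. Then $w_j\le\nu/M$ and $\sum_jw_j\le\nu$, so $\sum_jw_j^2\le\nu^2/M$.

After averaging, the first line of (15) is a sum of martingale differences, one per transition, with norms at most $2\sigma w_j$.

In the second line, only the first transition of each batch contributes. Number the batches backwards by $a=0,1,\dots$, starting from the latest. Let $\kappa_a$ be $\Lambda$ times the distance between the anchor of batch $a$ and that of the batch before it. For the initial batch, let $\kappa_a=\sigma$. The first transition of batch $a$ has $w_j\le\lambda^a\nu/M$. By M5 and Cauchy–Schwarz, the averaged second line has squared norm at most

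$$\Big(\frac\nu M\sum_a\lambda^a\kappa_a\Big)^2\le\frac{\nu^3}{\underline M^2}Q_{i,k},\qquad Q_{i,k}\triangleq\sum_a\lambda^a\kappa_a^2.$$

*Pooling.* The martingale differences of all the chains, in order of simulation, form a single martingale difference sequence. With $Q_k=N^{-1}\sum_iQ_{i,k}$, M4 gives

$$\mathbb E\|\bar e^k\|_{\mathcal B}^2\le\frac{8\chi\nu^2\sigma^2}N\,\mathbb Em_k+\frac{2\nu^3}{\underline M^2}\,\mathbb EQ_k.\tag{16}$$

By conditioning on $\mathcal I$, this also holds for random index sets.

*Bias.* The law of a new batch does not depend on which other components are refreshed. So $b_{k+1}$ equals $\mathbb E[\bar e^{k+1}\mid\mathcal F_k]$ in the run where $I_{k+1}$ is replaced by $[\![N]\!]$. In that run, $m_{k+1}=1/M_{k+1}$ and $Q_{k+1}$ equals $Q_k'\triangleq\lambda Q_k+\Lambda^2D_k^2$. Jensen's inequality and (16) give

$$\mathbb E\beta_{k+1}^2\le\frac{8\chi\nu^2\sigma^2}{NM_{k+1}}+\frac{2\nu^3}{\underline M^2}\,\mathbb EQ_k'.\tag{17}$$

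*Summation.* By M5, $\delta_k,\beta_k\le\sigma$, so $\mathcal E_K<\infty$ and (10) applies. In the actual run, $Q_1=\sigma^2$ and $\mathbb EQ_{k+1}=(1-q)\mathbb EQ_k+q\mathbb EQ_k'$. By (14),

$$\Sigma_K(Q)=\sigma^2+q\sum_{k<K}\mathbb EQ_k'\le\sigma^2+\lambda\Sigma_K(Q)+\Lambda^2\Sigma_K(D^2).$$

So both $\Sigma_K(Q)$ and $q\sum_{k<K}\mathbb EQ_k'$ are at most $\nu(\sigma^2+\Lambda^2\Sigma_K(D^2))$. Summing (16) and (17),

$$\mathcal E_K\le\frac{16\chi\nu^2\sigma^2S_K}N+\frac{4\nu^4\sigma^2}{\underline M^2}+\frac{4\nu^4\Lambda^2}{\underline M^2}\Sigma_K(D^2).$$

By (10) and $\rho\underline M\ge22\Lambda\nu^2$, the last term is at most $(\rho\Delta+\mathcal E_K)/2$. Rearranging finishes the proof. ∎

## B Worst-case instances

In B.1 and B.2, all losses equal $f$ and $\theta^0=0$. A draw $z\sim\mathcal N(0,\sigma^2)$ adds $zy$ to the surrogate, where $y$ is the last coordinate. Thus $\bar e^k=\zeta_ky$, and $\zeta_k\sim\mathcal N(0,\sigma^2m_k/N)$ given $\mathcal I$.

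For a parameter $t\in(0,1]$, put $w=x-ty$, so that $\zeta_ky=\zeta_k(x-w)/t$. A prime denotes a coordinate of the anchor, and a bar denotes its mean over the table.

### B.1 Proof of Theorem 3(i)

Set $t^2=9\rho/L$, $\gamma^2=L\Delta/(3T)$ and $A=2T\gamma/L$. Let $\varphi$ have derivative $-\gamma$ on $(-\infty,A]$, zero on $[2A,\infty)$, and affine in between. Then $\varphi(0)-\inf\varphi=3\gamma A/2=\Delta$. On $\mathbb R^3$, take

$$f(u,x,y)=\varphi(u)+\tfrac L6x^2,\qquad h=\tfrac L2(u-u')^2+\tfrac L6\big[(x-x')^2+(w-w')^2\big].$$

In the coordinates $(x,y)$, the Hessian of $h$ has trace at most $4L/3$, and equals

$$\frac L3\begin{pmatrix}2&-t\\-t&t^2\end{pmatrix}.$$

Its absolute row sums are at most $L$, so its largest eigenvalue is at most $L$. Its determinant is $L^2t^2/9=L\rho$, so its smallest eigenvalue is at least $\rho$. Hence $h$ is an $L$-gap and M3(a) holds.

The minimization separates in $(u,x,w)$. In the first coordinate, $0\le\bar u^k\le u^k\le\bar u^k+\gamma/L$. Therefore

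$$\mathbb E\bar u^{k+1}=(1-q)\mathbb E\bar u^k+q\mathbb Eu^k\le\mathbb E\bar u^k+q\gamma/L,$$

and $\mathbb Eu^k\le T\gamma/L=A/2$ for $k\le K$. By Markov's inequality, $u^k\le A$ with probability at least $1/2$. So

$$\mathbb E(\partial_uf(\theta^k))^2\ge\gamma^2/2=L\Delta/(6T).$$

In the second coordinate, $x^k=\bar x^k/2-3\zeta_k/(2Lt)$. By induction, given $\mathcal I$, the variable $-\bar x^k$ is a linear combination of the independent draws with nonnegative coefficients. The same holds for $\zeta_k$, so their covariance is nonnegative. Hence

$$\mathbb E(\partial_xf(\theta^k))^2=\frac{L^2}9\mathbb E(x^k)^2\ge\frac{\mathbb E\zeta_k^2}{4t^2}=\frac L{36\rho}\,\frac{\sigma^2\,\mathbb Em_k}N.$$

Add the two bounds and use $\Sigma_K(m)=S_K$. ∎

### B.2 Proof of Theorem 3(ii)

Set $t^2=2000s/(LR)$, $v=s/(Lt)$ and $r=400v$. Take

$$\Theta=\{(x,y):|x|\le r,\ |w|\le r\},\qquad f=\tfrac L2(x^2+w^2),\qquad h=\tfrac L2(x-x')^2.$$

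The diameter of $\Theta$ is at most $5r/t=R$.

We work conditionally on $\mathcal I$. Let $\eta_k=\zeta_k/(Lt)\sim\mathcal N(0,v^2)$, and let $\Pi$ be the projection onto $[-r,r]$. The iteration is

$$x^k=\Pi\big((\bar x^k-\eta_k)/2\big),\qquad w^k=\Pi(\eta_k).$$

By induction, $x^k$ and $\bar x^k$ have $L^2$ norm at most $v$. By Chebyshev's inequality, the event $B$ that $\theta^k$ lies on the boundary has probability at most $2v^2/r^2$. Outside $B$,

$$G_k\ge|\partial_xf(\theta^k)|=L|x^k+w^k|=\tfrac L2|Y|,\qquad Y\triangleq\bar x^k+\eta_k.$$

Let $n_i$ be the number of entries strictly older than entry $i$. The anchor coordinate $x_i^k$ is independent of the draws in the other $N-n_i$ entries. Thus $|\mathbb E\eta_kx_i^k|\le v^2\sqrt{n_i/N}$. Since $\sum_in_i\le N^2/2$, we get $|\mathbb E\eta_k\bar x^k|\le v^2/\sqrt2$.

By Hölder's inequality,

$$|\mathbb E\eta_kY\mathbb 1_B|\le\|Y\|_{L^2}\|\eta_k\|_{L^4}\mathbb P(B)^{1/4}\le2\cdot6^{1/4}v^2\sqrt{v/r}\le0.16\,v^2.$$

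Therefore

$$\mathbb E\eta_kY\mathbb 1_{B^c}\ge(1-2^{-1/2}-0.16)v^2\ge v^2/8.$$

By Cauchy–Schwarz, $\mathbb EY^2\mathbb 1_{B^c}\ge v^2/64$. Hence $\mathbb EG_k^2\ge L^2v^2/256=LRs/512000$. ∎

### B.3 Proof of Theorem 3(iii)

We use a function that is nonconstant along an arc of critical points, as in [Whitney, 1935]. By [Assouad, 1983], there are $d$, $C$ and a curve $\Gamma:[0,1]\to\mathbb R^d$ with

$$|u-\tilde u|\le\|\Gamma(u)-\Gamma(\tilde u)\|^2\le C|u-\tilde u|.$$

Whitney's extension theorem [Stein, 1970, Ch. VI, Theorem 4] has the following special case. A function on a compact set with $|F(x)-F(\tilde x)|\le\|x-\tilde x\|^2$ extends to $\mathbb R^d$ with a Lipschitz gradient that vanishes on the set. We thus obtain $F$ with an $\ell$-Lipschitz gradient, $F(\Gamma(u))=u$ and $\nabla F(\Gamma(u))=0$. Let $\mathsf B$ be a closed ball containing the curve.

Let $\varepsilon_k\in(0,1]$ with $\sum_k\varepsilon_k=\infty$. Choose distinct $u_k\in[0,1]$ that move back and forth between $[0,1/3]$ and $[2/3,1]$, with $|u_k-u_{k-1}|\in[\varepsilon_k/6,\varepsilon_k/3]$. This sequence does not converge. Put $x_k=\Gamma(u_k)$ and $v_k=x_k-x_{k-1}$, so that $0<\|v_k\|^2\le C\varepsilon_k$. Errors below are given up to constants.

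*With curvature.* Take $\varepsilon_k=M_k^{-1}$, $\Theta=\mathsf B$, $f=F$ and $\theta^0=x_0$. Use the surrogates

$$f(\theta)+\langle\nabla f(\theta),\vartheta-\theta\rangle+\ell\|\vartheta-\theta\|^2,\tag{18}$$

which satisfy M2 and M3(a). Let the error at iteration $k$ be $-2\ell\langle v_k,\cdot\rangle$. Its Lipschitz constant is $O(M_k^{-1/2})$. By induction, $\theta^k=x_k$, so $f(\theta^k)=u_k$.

*Without curvature.* Take $\varepsilon_k=M_k^{-1/2}$, $\Theta=\mathsf B\times[0,1]$ and $f(x,y)=F(x)$. Put $y_k=k\bmod2$ and $\theta^0=(x_0,y_0)$. At the anchor $(x_{k-1},y_{k-1})$, set $\alpha=(y-y_{k-1})/(y_k-y_{k-1})$ and use the convex quadratic surrogate

$$u_{k-1}+\ell\|x-x_{k-1}-\alpha v_k\|^2+\ell\alpha^2\|v_k\|^2.$$

These anchors are distinct, and at all other anchors we use (18). The new surrogate is exact at its anchor, and on the whole space it is at least $u_{k-1}+\frac\ell2\|x-x_{k-1}\|^2\ge F(x)$. The gaps have uniformly Lipschitz gradients, so M2 holds.

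Let the error at iteration $k$ be $-2\ell\|v_k\|^2\alpha$. Its Lipschitz constant is at most $2\ell CM_k^{-1/2}$. The perturbed surrogate has the unique minimizer $\alpha=1$, $x=x_k$. Thus $\theta^k=(x_k,y_k)$, and again $f(\theta^k)=u_k$ does not converge. ∎
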